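# Hybrid Simulated Annealing With Spare States and a Filler Approaches the Best Left-to-Right Hidden Markov Model in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hybrid simulated annealing (HSA) was proposed for the global training of hidden Markov models (HMMs), but its known guarantees are asymptotic. We prove a polynomial-time guarantee. The trained model is a left-to-right chain of $S$ Gaussian mixture states, closed into a ring and supplied with one filler state. Fix the accuracy $\epsilon$, the feature dimension, the mixture size, the longest state transition, and the ranges of the means and variances. Take any training set of bounded energy whose mean utterance length is at least of order $\epsilon^{-1}\log S$. For large $S$, and from any initial solution, HSA attains in polynomial time a fraction $S/(S+N)$ of the log-likelihood gain of the best $N$-state left-to-right HMM over the filler, up to $\epsilon$ per frame. Thus, for large $N$, $O(N/\epsilon)$ states suffice to come within $\epsilon$ of that model. If it generated the data, then with $O(N)$ frames HSA comes within $O(\epsilon)$ of the global optimum of its own objective. No separation, rank, or identifiability condition is used. The results require that the local optimizer be called sparsely or that the Cauchy steps act on blocks of states. Finally, when transitions of length seven and a free initial distribution are allowed, the exponent of the running time is optimal among statistical query algorithms up to a factor $O(\log(1/\epsilon))$.

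**Index Terms**—Finite-time analysis, global optimization, hidden Markov model (HMM), hybrid simulated annealing (HSA), overparameterization.

## I. INTRODUCTION

In visual and acoustic speech recognition, a word is commonly represented by a left-to-right hidden Markov model (HMM) with Gaussian mixture outputs [2]. Its likelihood is usually maximized by the expectation–maximization (EM) algorithm, which can stop at a poor local optimum. Lee and Park [1] proposed hybrid simulated annealing (HSA) as a remedy. It combines a few EM iterations with the Cauchy steps and reciprocal cooling of fast annealing [3]. They gave limit theorems in the manner of [4], reported improved recognition, and left the finite-time behavior of the method open. That question is decisive, since blind random search also finds the optimum in the limit.

Most of the theory of simulated annealing (SA) does not answer it. The results of [4] and [5] for shrinking steps are asymptotic, and the classical theory [6] leads to times that are exponential in the depth of the deepest trap. Polynomial bounds are known for special problems, such as nearly convex functions [7] and approximate matchings [8]. A slowly mixing chain can also reach good points quickly. This was shown for approximate local minima in [9] and for independent sets and spiked matrices in [10].

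There are also guarantees for HMM training by other methods. EM converges from a sufficiently good starting point, under regularity conditions [11]. Moment methods need rank or related nondegeneracy conditions [12], [13]. The algorithm of [14] needs conditional queries, which a recorded database cannot answer. Unrestricted maximum-likelihood training is computationally hard [15]. The closest positive result that we know is that of Sharan *et al.* [16]. They show that a Markov predictor with memory $O(\epsilon^{-1}\log N)$ predicts any $N$-state discrete HMM with loss $\epsilon$ per symbol. For a fixed alphabet, that predictor uses $N^{O(1/\epsilon)}$ parameters and observations.

These results leave two gaps. First, the training guarantees assume a stochastic model of the source, and those that avoid nondegeneracy conditions need extra queries or a very large model. Second, they do not show that a general-purpose optimizer can train a large continuous HMM from an arbitrary starting point.

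In this paper, we show that annealing can do so after a small change in the model. We close a chain of $S$ states into a ring and add a filler state of the kind used in keyword spotting [17] and local sequence alignment [18]. Let $g$ be the log-likelihood gain per frame over the filler alone, and let $g_N^*$ be the largest gain of an $N$-state left-to-right HMM. For every fixed $\epsilon$, and every training set of bounded energy with sufficiently long utterances, HSA reaches

$$g\ \ge\ \frac{S}{S+N}\,g_N^*-\epsilon \tag{1}$$

in a number of iterations polynomial in $S$. With $S=N$, it obtains half of the optimal gain. With $S$ a large multiple of $N$, it obtains nearly all of it.

The proof has two parts. First, any model that violates (1) can be improved by changing only $O(\epsilon^{-1}\log S)$ consecutive states, across a low barrier. Second, an isotropic Cauchy chain finds such low-dimensional exits in polynomial time without being told where they are. The first part follows the pattern of the interchange analysis for submodular functions [19]. Its two inequalities, for which submodularity is not available, are proved by an entropy argument of Han–Shearer type [20] and by path switching in the spirit of [21]. The second part builds on the use of entropy dissipation in [10]. The window length is the same scale that appears in [16].

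The scope of the result is limited in three ways. The output has a filler and is not strictly left-to-right. We cover isotropic steps with sparse local optimization, and block steps with local optimization at every iteration, but not the exact combination used in [1]. The constants are also far too large to explain experiments on short words.

Section II gives the algorithm and its finite-time analysis for a general problem. Section III applies the analysis to HMMs, Section IV gives the lower bound, and Section V concludes. Logarithms are natural.

## II. HYBRID SA

### A. Algorithm

Consider minimizing $C$ over $\Psi=[0,1]^n$, where

$$|C(x)-C(y)|\le\Lambda\|x-y\|_\infty . \tag{2}$$

Let $C^*$ be the minimum. A *local optimizer* is any measurable map $\phi:\Psi\to\Psi$ with $C(\phi(y))\le C(y)$. An example is a few EM iterations whose result is discarded if it is infeasible. We also fix a list of $J$ sets of coordinates, called *blocks*, each of size $d$. The algorithm has two modes, and the isotropic mode does not use this list.

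*Step 1: Initialization.* Choose any $x_1\in\Psi$ and set $t=1$.

*Step 2: Generation.* Set $T_t=T_0/t$. Draw the Cauchy vector $\xi=X/|X_0|$, where $X\in\mathbb R^n$ and $X_0\in\mathbb R$ are independent and standard normal. In the *block mode*, choose a block uniformly and set the coordinates of $\xi$ outside it to zero. In the *isotropic mode*, keep all of $\xi$. Put
$$y_t=\rho(x_t+\kappa T_t\xi),$$
where the reflection $\rho$ replaces each coordinate by its distance to the nearest even integer.

*Step 3: Local optimization.* In the block mode, put $z_t=\phi(y_t)$. In the isotropic mode, do so when $t$ is a multiple of a period $\tau$, and otherwise put $z_t=y_t$.

*Step 4: Selection.* Put $x_{t+1}=z_t$ with probability $\min\{1,e^{(C(x_t)-C(z_t))/T_t}\}$. Otherwise, put $x_{t+1}=x_t$.

*Step 5: Termination.* Increase $t$ and return to Step 2 until the iteration budget is spent. Output the best solution visited.

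The constant $\kappa$ is only a choice of units: replacing $C$ by $\kappa C$ makes the step scale equal to the temperature, as in [1].

### B. Finite-Time Convergence

For a block $B$, the *slice* $\Psi_B(x)$ is the set of points that agree with $x$ outside $B$. It is a unit cube of dimension $d$.

*Definition:* Let $\Gamma>0$, $H\ge0$, and $0<v\le1$. A Borel set $\Omega\subset\Psi$ is *$(\Gamma,H,v)$-escapable* if every $x\in\Omega$ has a block $B$ such that

- **(E1)** $C\le C(x)-\Gamma$ on a subset of $\Psi_B(x)$ of $d$-dimensional volume at least $v$;
- **(E2)** $C\le C(x)+H$ on all of $\Psi_B(x)$.

Throughout, $u$ is a positive integer that sets the confidence level.

**Theorem 1 (isotropic mode):** Let $\Omega$ be $(\Gamma,H,v)$-escapable, and let $0<\kappa\le1/(4\Lambda\sqrt n)$. Put

$$V=\frac{16J}{v},\qquad T_*=\frac{\Gamma}{\log V},\qquad \tau_0=\left\lceil\frac{5000\,n^2\,9^d\,V^{1+2H/\Gamma}}{(\kappa T_*)^3}\right\rceil .$$

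Suppose that $\tau\ge\tau_0$ and $T_0\ge20u\tau_0T_*$. Then, for every initial solution and every local optimizer, the probability that $x_t\in\Omega$ for all $t\le2T_0/T_*$ is at most $e^{-u}$.

*Proof:* See Appendix I. ∎

The bound is exponential in the block size $d$ but polynomial in the full dimension $n$. The chain need not approach its Gibbs distribution.

**Theorem 2 (block mode):** Suppose that every $x\in\Omega$ has a block satisfying (E1). Put $T_*=\Gamma v/(2^{d+1}J)$, and let $\kappa\ge2/T_*$ and $T_0\ge7u\Lambda$. Then the conclusion of Theorem 1 holds.

*Proof:* See Appendix II. ∎

## III. OPTIMIZATION OF HMMs

### A. Data and Reference Models

Fix positive integers $D,M,\Delta$ and a number $R\ge1$. An output density on $\mathbb R^D$ is *admissible* if it is a mixture of $M$ diagonal Gaussians with mean coordinates in $[-R,R]$ and variances in $[1/R,R]$.

An *$N$-state left-to-right HMM* has admissible outputs, any initial distribution, and transitions with $a_{ij}=0$ unless $0\le j-i\le\Delta$. The case $\Delta=1$ includes the usual whole-word model. Different states may have identical outputs, as happens when a viseme recurs. Because the initial distribution is free, the class also contains mixtures of word models with $N$ states in total.

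The training set consists of $m$ utterances $O$ with $F$ frames in total. We assume only that its energy is bounded:

$$\frac1F\sum_{\text{frames }o}\|o\|_2^2\le8DR^2 . \tag{3}$$

Fix an admissible filler density $b_0$, and let $P_0(O)=\prod_kb_0(o_k)$. The *gain* of a model $\lambda$ is

$$g(\lambda)=\frac1F\sum_O\log\frac{P(O\mid\lambda)}{P_0(O)} .$$

Let $g_N^*$ be its maximum over all $N$-state left-to-right HMMs. Giving every state the density $b_0$ shows that $g_N^*\ge0$.

### B. HMM With a Filler State

Let $0<\epsilon\le1$, and set

$$p=\Delta+1+M(2D+1),\quad \eta=\frac\epsilon8,\quad \alpha=\frac{\epsilon}{8p},\quad \omega=\log\frac S{\eta^2},\quad \ell=\left\lceil\frac{56\Delta\omega}{\epsilon}\right\rceil .$$

The model to be trained has a filler state $0$ with output $b_0$ and ring states $1,\dots,S$. Its initial distribution is $\pi_0=1-\eta$ and $\pi_i=\eta/S$ for $i\ge1$. Its transitions are

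$$a_{0j}=\pi_j,\qquad a_{ij}=(1-\eta)\hat a_{ij}+\eta\pi_j\quad(i\ge1), \tag{4}$$

where $\hat a_{i\cdot}$ is a trainable distribution on the ring states $i,i+1,\dots,i+\Delta$, counted cyclically. In words, the chain restarts with probability $\eta$ at each frame. This is an ordinary HMM, so the recognizer needs no change.

Each ring state has $p$ parameters in $[0,1]$. Means and variances are affine functions of their parameters, covering the admissible ranges. Mixture weights and the probabilities $\hat a_{i\cdot}$ are obtained by renormalization, as $(\alpha+\theta_j)/\sum_{j'}(\alpha+\theta_{j'})$. Thus $n=pS$, and the objective is

$$C(x)=-\frac1F\sum_O\log P(O\mid x).$$

The forward algorithm evaluates it in $O(FSp)$ arithmetic operations.

Suppose that each parameter changes by at most $\delta$. A renormalized log-weight then changes by at most $2\delta/\alpha$. Differentiation shows that a Gaussian log-density at $o$ changes by at most $\delta(5DR^5+2R^3\|o\|_2^2)$. Hence, along any state sequence, the logarithm of the factor belonging to a frame $o$ changes by at most $\delta\Lambda(o)$, where

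$$\Lambda(o)=4/\alpha+5DR^5+2R^3\|o\|_2^2 . \tag{5}$$

By (3), condition (2) holds with $\Lambda=4/\alpha+21DR^5$. The Gaussian bound with $\delta=1$ also gives $g_N^*\le21DR^5$. Below, $G$ denotes any known upper bound on $g_N^*$.

A *window* is a set of $\ell$ cyclically consecutive ring states. We use the parameters of the $S$ windows as the blocks, so $J=S$ and $d=p\ell$.

### C. Main Results

**Theorem 3 (landscape):** Assume (3), $S\ge\ell$, and $F/m\ge\ell$. For every $N\ge1$, the set

$$\Omega=\left\{x\in\Psi:\ g(x)<\frac S{S+N}g_N^*-\epsilon\right\}$$

is $(\Gamma,H,v)$-escapable with

$$\Gamma=\frac{\epsilon\ell(S+N)}{3S(N+\ell)},\qquad H=\frac{G\ell}S,\qquad v=\left(\frac\epsilon{8\Lambda}\right)^{p\ell}. \tag{6}$$

*Proof:* See Appendix III. ∎

**Theorem 4 (polynomial-time training):** Under the assumptions of Theorem 3, there is a constant $c=c(D,M,\Delta)$ such that the following holds. Put

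$$\vartheta=\frac c\epsilon\log\frac{2R}\epsilon,\qquad \chi=1+\frac{G(N+\ell)}{\epsilon(S+N)}\le1+\frac G\epsilon .$$

With the settings given in the proof, HSA outputs a model satisfying (1) with probability at least $1-e^{-u}$, for every initial solution and every local optimizer. It uses at most $uS^{\vartheta}$ iterations in the block mode and at most $uS^{\chi\vartheta}$ iterations in the isotropic mode.

*Proof:* Apply Theorems 1 and 2 to (6), taking equality in their conditions on $\kappa$, $\tau$, and $T_0$. The respective iteration counts are $40u\tau_0$ and $14u\Lambda2^{d+1}S/(\Gamma v)$.

Since $S\ge\ell\ge56/\epsilon$, we have $\omega\le3\log S$, and so $d=O(\epsilon^{-1}\log S)$. Also, $\log(8\Lambda/\epsilon)=O(\log(2R/\epsilon))$ and $\Gamma\ge\epsilon\ell/(3S)\ge1/S$. Therefore each of $n$, $\Lambda$, $1/\Gamma$, $9^d$, and $V$ is at most $S^{O(\epsilon^{-1}\log(2R/\epsilon))}$. Finally, $H/\Gamma=3(\chi-1)$. ∎

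If $S\ge G(N+\ell)/\epsilon$, then $\chi\le2$ and the output has gain at least $g_N^*-2\epsilon$. For large $N$, the choice $S=\lceil2GN/\epsilon\rceil$ with $G=21DR^5$ is enough.

The synthetic experiment of [1] draws its data from a left-to-right HMM. For such data, we obtain a finite-time version of convergence to the global optimum.

**Corollary 1:** Let the utterances have prescribed lengths and be drawn independently from any $N$-state left-to-right HMM $\lambda^*$. Let $b_0$ be chosen in advance, and put $G=21DR^5$. Suppose that

$$S\ge\frac{G(N+\ell)}\epsilon,\qquad \frac Fm\ge\ell,\qquad F\ge\frac{pS\log\lceil\Lambda/\epsilon\rceil+3u}{\epsilon}.$$

Then, with probability at least $1-3e^{-u}$, either mode outputs $\hat x$ with $C(\hat x)\le C^*+4\epsilon$ within $uS^{2\vartheta}$ iterations.

*Proof:* Each frame satisfies $\|o\|_2^2\le2DR^2+2R\|X\|_2^2$, with independent standard normal vectors $X\in\mathbb R^D$. By the Chernoff bound for a chi-square variable, (3) fails with probability at most $(3e^{-2})^{DF/2}\le e^{-F/3}\le e^{-u}$.

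Take a grid of $\lceil\Lambda/\epsilon\rceil^n$ points that approximates $\Psi$ within $\epsilon/\Lambda$. At each grid point, the likelihood ratio to $\lambda^*$ has mean one. By Markov's inequality, all these ratios are at most $e^{\epsilon F}$, except with probability at most $e^{-u}$. On both good events, (2) gives $\max_xg(x)\le g(\lambda^*)+2\epsilon\le g_N^*+2\epsilon$. Theorem 4 gives $g(\hat x)\ge g_N^*-2\epsilon$ except with probability $e^{-u}$. Since $C+g$ is constant, the claim follows. ∎

For fixed $\epsilon$ and $u$ and large $N$, the corollary needs only $O(N)$ frames. If each utterance has at least $N$ frames, the number of utterances needed does not grow with $N$.

## IV. COMPUTATIONAL COMPLEXITY

We now ask whether the exponent must grow as $\epsilon$ decreases. Likelihood values and EM statistics are averages over utterances, so we use the statistical query model [22]. An algorithm in this model submits functions $\psi$ with values in $[-1,1]$. It receives their expectations under the source, with arbitrary errors bounded by a tolerance.

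**Theorem 5:** Let $D=M=1$ and $\Delta=7$. For every integer $A\ge1$, there is $c_A>0$ with the following property. For all sufficiently small $\epsilon$, there are arbitrarily large $N$ and families of $N$-state left-to-right sources, with $R=O(\log(1/\epsilon))$ and utterance length $K\ge A\epsilon^{-1}\log N$, on which every randomized algorithm with at most $N^{c_A/\epsilon}$ queries of tolerance $N^{-c_A/\epsilon}$ fails. Specifically, for some source $P$ in the family and some valid answers, its output distribution $\hat P$ satisfies $\mathrm{KL}(P\|\hat P)>\epsilon K$ with probability at least $1/2$.

*Proof:* See Appendix IV. ∎

The construction uses parity automata [23] and the Fourier argument of [24]. Conditional lower bounds for general HMMs, based on related constructions, appear in [16].

Theorems 3 and 4 remain valid when the training average is replaced by an expectation, because their proofs average inequalities that hold for each utterance. Apply them to these sources with $A$ large, accuracy $\epsilon/2$, $G=21R^5$, $S=\lceil4GN/\epsilon\rceil$, and $\phi$ the identity. Either mode then reaches divergence at most $\epsilon K$ with $N^{O(\epsilon^{-1}\log(1/\epsilon))}$ evaluations of $C$.

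Each evaluation is a statistical query after the Gaussian tails are truncated and the function is rescaled. An error $\delta$ in the values of $C$ changes an acceptance probability by at most $2\delta/T_t$, so a tolerance of $N^{-O(\epsilon^{-1}\log(1/\epsilon))}$ suffices. In this model, the exponent achieved by annealing is therefore optimal up to a factor $O(\log(1/\epsilon))$.

## V. CONCLUSION

We have given a finite-time guarantee for annealing continuous HMMs. With a filler state and a constant factor of spare states, HSA comes within any fixed per-frame accuracy of the best left-to-right model in polynomial time. The data need only have bounded energy and sufficiently long utterances. The reason is that every poor model contains a short window of states that is cheap to remove and profitable to replace.

We do not know whether the fraction $S/(S+N)$ is tight for annealing. It also remains open whether isotropic steps with EM at every iteration have a polynomial guarantee.

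## APPENDIX I
## PROOF OF THEOREM 1

We may assume that $\Omega$ is nonempty, so that $T_*\le\Gamma\le\Lambda$.

Lift $C$ and $\Omega$ through $\rho$ to the torus $(\mathbb R/2\mathbb Z)^n$. Give the torus and its slices their uniform probability measures. Conditions (2), (E1), and (E2) are preserved. The Cauchy law is invariant under sign changes of the coordinates. Therefore, between calls of $\phi$, the algorithm is the image under $\rho$ of the Metropolis chain on the torus.

In Steps 1–3, fix $T\in[T_*/2,T_*]$. Put $\sigma=\kappa T\le1/4$, $\sigma_*=\kappa T_*/2$, and $w=e^{-C/T}$. Let $Q$ be the law of the displacement $\sigma\xi$.

*Step 1: Dissipation in one iteration.* For a law $\mu$ with bounded density, define the free energy

$$\mathcal F_T(\mu)=\int C\,d\mu+T\int\log\frac{d\mu}{dx}\,d\mu .$$

Let $\mu=h^2w\,dx$ and $\mu'=h'^2w\,dx$ be the laws before and after one iteration, with $h,h'\ge0$. Put $\mathcal D=(\mathcal F_T(\mu)-\mathcal F_T(\mu'))/T$.

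If $\mathcal P$ is the Metropolis kernel, the measure $\mathcal M(dx,dy)=w(x)\,dx\,\mathcal P(x,dy)$ is symmetric. Both $h(x)^2\mathcal M$ and $h'(y)^2\mathcal M$ are probability measures, and the first has marginals $\mu$ and $\mu'$. Hence

$$\mathcal D=\int h(x)^2\log\frac{h(x)^2}{h'(y)^2}\,d\mathcal M\ \ge\int\bigl(h(x)-h'(y)\bigr)^2d\mathcal M,$$

because relative entropy dominates the squared Hellinger distance. Keeping only accepted moves gives

$$\mathcal D\ge\iint\bigl(h(x)-h'(x+s)\bigr)^2\min\{w(x),w(x+s)\}\,dx\,Q(ds). \tag{7}$$

By symmetry, (7) also holds with $h$ and $h'$ exchanged.

*Step 2: Moving within a slice by isotropic steps.* Fix a block $B$, and let $\Omega_B$ be the set of points of $\Omega$ that satisfy (E1) and (E2) with $B$. Put $r=\lceil1/(2\sigma)\rceil\le1/\sigma$.

The event $1/2\le|X_0|\le1$ has probability greater than $0.29$. Given such an $X_0$, the coordinates of the displacement are independent Gaussians with a standard deviation in $[\sigma,2\sigma]$. On the interval $[-1/(2r),1/(2r)]$, each has density at least $0.12/\sigma\ge r/9$. With probability at least $3/4$, the coordinates outside $B$ are all bounded by $4\sigma\sqrt n\le T/\Lambda$. Consequently,

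$$Q\ge\tfrac15\,9^{-d}\,Q_B \tag{8}$$

for a probability law $Q_B$ with two properties:

- The coordinates in $B$ are uniform on $[-1/(2r),1/(2r)]^d$ and independent of the others.
- The vector of the other coordinates is symmetric about zero, and its entries are bounded by $T/\Lambda$.

Draw $s$ from $Q_B$. Let $\bar s$ be $s$ with the coordinates outside $B$ negated, so that $\bar s$ also has law $Q_B$. Starting from $x^0=x$, add $s$ and $\bar s$ alternately to obtain $x^1,\dots,x^{2r}$. The coordinates outside $B$ cancel in pairs, and $x^{2r}$ is exactly uniform on the slice through $x$. Every $x^j$ lies within $T/\Lambda$ of that slice. For $x\in\Omega_B$, (E2) therefore gives

$$w(x)\le e^{1+H/T}\min\{w(x^j),w(x^{j+1})\}.$$

Write $h_j=h$ for even $j$ and $h_j=h'$ for odd $j$. By the Cauchy–Schwarz inequality,

$$\bigl(h(x)-h(x^{2r})\bigr)^2\le2r\sum_{j=0}^{2r-1}\bigl(h_j(x^j)-h_{j+1}(x^{j+1})\bigr)^2 .$$

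For fixed $s$, the map $x\mapsto x^j$ is a translation. Integrating, and applying (7) and (8) to each term, we obtain

$$\int_{\Omega_B}w(x)\int_{\Psi_B(x)}\bigl(h(x)-h(y)\bigr)^2dy\,dx\le20\,r^2\,9^d\,e^{1+H/T}\,\mathcal D . \tag{9}$$

*Step 3: Mass in $\Omega$ forces dissipation.* Let $x\in\Omega_B$, and let $y$ lie in the set given by (E1). Then $w(x)\le e^{-\Gamma/T}w(y)$. Multiply $h(x)^2\le2h(y)^2+2(h(x)-h(y))^2$ by $w(x)$ and integrate over these $y$:

$$v\,h(x)^2w(x)\le2e^{-\Gamma/T}\int_{\Psi_B(x)}h(y)^2w(y)\,dy+2w(x)\int_{\Psi_B(x)}\bigl(h(x)-h(y)\bigr)^2dy .$$

The first integral on the right has integral one over all $x$. Integrate over $\Omega_B$, sum over the $J$ blocks, and use (9). Since $2J/v=V/8$, $e^{-\Gamma/T}\le1/V$, and $e^{H/T}\le V^{2H/\Gamma}$, this yields

$$\mu(\Omega)\le\tfrac18+A_0\mathcal D,\qquad A_0=7\cdot9^d\,V^{1+2H/\Gamma}\sigma_*^{-2}. \tag{10}$$

*Step 4: The total dissipation is bounded.* Consider $L+1$ consecutive iterations, with temperatures in $[T_*/2,T_*]$ and no call of $\phi$, started from any point.

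With probability at least $1/5$, every coordinate of the first displacement is at most $T/\Lambda$ in absolute value. Hence the first proposal is accepted with probability at least $1/(5e)>1/14$. Condition on this acceptance. The characteristic function of $Q$ is $e^{-\sigma\|\cdot\|_2}$, so by its Fourier series the resulting density is at most

$$14\sum_{k\in\mathbb Z^n}e^{-\pi\sigma_*\|k\|_2}\le14\,(1+\sqrt n/\sigma_*)^n .$$

Here we used $\|k\|_2\ge\|k\|_1/\sqrt n$. The entropy integral in $\mathcal F$ is thus at most $2n^2/\sigma_*$, and the densities remain bounded afterward.

This integral is always nonnegative. Therefore $\mathcal F\ge C^*$, and lowering the temperature cannot increase $\mathcal F$. Over the remaining $L$ iterations,

$$\sum_t\mathcal D_t\le\frac{\Lambda+2T_*n^2/\sigma_*}{T_*/2}\le\frac{5n^2}{\sigma_*}.$$

Take

$$L=\lceil40A_0n^2/\sigma_*\rceil=\bigl\lceil2240\,n^2\,9^d\,V^{1+2H/\Gamma}(\kappa T_*)^{-3}\bigr\rceil .$$

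By (10), some iteration has $\mu_t(\Omega)\le1/4$. Removing the conditioning, the chain visits the complement of $\Omega$ with probability at least $3/56>1/20$.

*Step 5: Repetition.* Any $\tau_0$ consecutive iterations contain at most one call of $\phi$. They therefore contain $\lfloor\tau_0/2\rfloor\ge L+1$ consecutive iterations without a call. The range $T_0/T_*\le t\le2T_0/T_*$ contains $20u$ disjoint stretches of length $\tau_0$. By the Markov property, the failure probability is at most $(19/20)^{20u}\le e^{-u}$. ∎

## APPENDIX II
## PROOF OF THEOREM 2

Assume again that $\Omega$ is nonempty, so that $T_*\le\Lambda$. Consider the iterations with $T_t\in[T_*/2,T_*]$, for which $\kappa T_t\ge1$.

A reflected Gaussian with standard deviation at least one has density at least $1-2\sum_{k\ge1}e^{-\pi^2k^2/2}>1/2$ on $[0,1]$. Since $\Pr(|X_0|\le1)>1/2$, the proposal has density at least $2^{-d-1}$ on the chosen slice. From any $x_t\in\Omega$, the objective therefore falls by at least $\Gamma$ with probability at least $v/(2^{d+1}J)=T_*/\Gamma$, whatever $\phi$ is.

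The expected upward change is at most $\max_{s\ge0}se^{-s/T_t}\le T_*/e$. Thus the conditional drift in $\Omega$ is at most $-T_*/2$.

The range of $C$ has length at most $\Lambda$. By optional stopping, the expected number of iterations of a stretch that pass before $\Omega$ is left is at most $2\Lambda/T_*$. A stretch of $\lceil6\Lambda/T_*\rceil\le7\Lambda/T_*$ iterations therefore stays in $\Omega$ with probability at most $1/3$. The range $T_0/T_*\le t\le2T_0/T_*$ contains $u$ disjoint such stretches. ∎

## APPENDIX III
## PROOF OF THEOREM 3

### A. Paths

Fix an utterance $O=(o_1,\dots,o_K)$. We treat the two terms of $a_{ij}$ in (4) as different transitions, called a ring move and a restart.

A *path* $q$ is then a family of disjoint, possibly adjacent, intervals of frames, called *segments*. Each frame $k$ in a segment has a ring state $q_k$, and consecutive frames of a segment are joined by ring moves. All other frames are filler frames.

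Put $\zeta=\eta/((1-\eta)S)$, so that $\zeta\le1$ and $\eta\zeta\ge e^{-\omega}$. For a frame $k$ in a segment, let $f_k$ be the product of the following factors:

- $b_{q_k}(o_k)/b_0(o_k)$;
- $\zeta$, if the segment begins at $k$;
- $\hat a_{q_kq_{k+1}}$ if the segment continues after $k$, or $\eta$ if it ends at $k<K$.

Let $W(q)=\prod_kf_k$ and $Z(x;O)=\sum_qW(q)$. From (4),

$$P(O\mid x)=(1-\eta)^KP_0(O)\,Z(x;O).$$

The path without segments has weight one, so $Z\ge1$.

For a window $B$, let $Z_B(x;O)$ be the total weight of the paths that use no state of $B$. It does not depend on the parameters of $B$. Define

$$\Phi(x)=\frac1F\sum_O\log Z(x;O),\qquad \Phi_B(x)=\frac1F\sum_O\log Z_B(x;O).$$

Then $C+\Phi$ is constant, and

$$0\le\Phi(x)=g(x)-\log(1-\eta)\le g(x)+\epsilon/7,\qquad \Phi(y)\ge\Phi_B(x)\ \text{ for } y\in\Psi_B(x). \tag{11}$$

### B. Some Window Is Cheap to Remove

**Lemma 1:** For every $x$, some window $B$ satisfies

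$$\Phi(x)-\Phi_B(x)\le\frac\ell S\left(\Phi(x)+\frac\epsilon{28}\right).$$

*Proof:* We prove that, for each utterance,

$$\sum_B(\log Z-\log Z_B)\le\ell\log Z+2\Delta\omega K . \tag{12}$$

Summing over the utterances and averaging over the $S$ windows then gives the lemma, because $2\Delta\omega/\ell\le\epsilon/28$.

Draw $q$ with probability $W(q)/Z$. Obtain $q^B$ by turning every frame whose state is in $B$ into a filler frame. The remaining pieces of the segments become segments. Writing $\mathsf H$ for Shannon entropy, the Gibbs variational principle gives

$$\log Z=\mathbb E\log W(q)+\mathsf H(q),\qquad \log Z_B\ge\mathbb E\log W(q^B)+\mathsf H(q^B). \tag{13}$$

Let $E_B$ be the set of frames with state outside $B$ that immediately follow, within a segment, a frame with state in $B$. Define $E'_B$ in the same way with "precede" in place of "follow." A ring move leaves at most $\Delta$ windows and enters at most $\Delta$ windows. Hence

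$$\sum_B|E_B|\le\Delta K,\qquad \sum_B|E'_B|\le\Delta K .$$

We first compare weights. In passing to $q^B$, the factors of the frames with state in $B$ disappear. Each frame of $E_B$ gains a factor $\zeta$. Each frame of $E'_B$ has a factor at most one replaced by $\eta$. Every ring state lies in exactly $\ell$ windows, so

$$\sum_B\bigl(\log W(q)-\log W(q^B)\bigr)\le\ell\log W(q)+\Delta\omega K . \tag{14}$$

We next compare entropies. Let $Y_i$ record the frames in state $i$ and which of them begin a segment. The tuple $(Y_1,\dots,Y_S)$ is equivalent to $q$. The pair $(q^B,E_B)$ determines every $Y_i$ with $i\notin B$. By the chain rule, and because conditioning reduces entropy,

$$\mathsf H(q)\le\mathsf H(q^B)+\mathsf H(E_B)+\sum_{i\in B}\mathsf H(Y_i\mid Y_1,\dots,Y_{i-1}).$$

The variational principle for the weights $S^{-|E|}$ on sets $E$ of frames gives $\mathsf H(E_B)\le\mathbb E|E_B|\log S+K/S$. Summing over $B$ and using $\omega\ge\log S+1$, we get

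$$\sum_B\bigl(\mathsf H(q)-\mathsf H(q^B)\bigr)\le\ell\,\mathsf H(q)+\Delta\omega K . \tag{15}$$

Equations (13)–(15) give (12). ∎

### C. Some Window of the Optimal Model Is Worth Inserting

**Lemma 2:** Let $I=\lceil N/\ell\rceil$. For every $x$ and every window $B$, there is a subset of $\Psi_B(x)$ of volume at least $v$ on which

$$\Phi\ge\left(1-\frac1I\right)\Phi_B(x)+\frac1I\left(g_N^*-\frac{3\epsilon}8\right).$$

*Proof:* Let $\lambda^*$ attain $g_N^*$. Divide its states into $I$ consecutive groups of $\ell$ states, the last of which may be shorter.

For $1\le j\le I$, define a point of $\Psi_B(x)$ by copying group $j$ into $B$, in order. Copy the means and variances, use the probabilities of $\lambda^*$ as the parameters $\theta$ of the renormalized weights, and fill any unused states arbitrarily. Let $U_j$ be the set of points of the slice within $\delta=\epsilon/(8\Lambda)$ of this point in the maximum norm. Its volume is at least $\delta^{p\ell}=v$.

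Choose any $y^j\in U_j$ for each $j$. For a probability vector $\theta$ of length $k$, we have $(\alpha+\theta_i)/(1+k\alpha)\ge e^{-k\alpha}\theta_i$. Together with (5), this shows that following group $j$ under $y^j$, in place of $\lambda^*$, multiplies the weight of a frame $o$ by at least $e^{-p\alpha-\delta\Lambda(o)}$.

Fix an utterance. Take a state sequence $q^*$ of positive probability under $\lambda^*$, and $I-1$ paths $q^1,\dots,q^{I-1}$ that avoid $B$. Let $t_j$ be the number of frames that $q^*$ spends in the first $j$ groups, so that $0=t_0\le\dots\le t_I=K$. Form $I$ new paths, where $\tilde q^j$ follows

- $q^{j-1}$ on the frames $k\le t_{j-1}$;
- $q^*$, copied into $B$ as one segment, on the frames $t_{j-1}<k\le t_j$;
- $q^j$ on the frames $k>t_j$.

Empty pieces are omitted, and no segment crosses a junction between pieces. Each $q^j$ is cut at $t_j$. Its suffix goes to $\tilde q^j$ and its prefix goes to $\tilde q^{j+1}$. Thus every piece of every original path is used exactly once, on its original frames.

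Let $\nu$ be the number of indices $j$ with $0<t_j<K$. These indices satisfy $q_1^*\le j\ell<q_K^*$, so $\nu\le\Delta K/\ell+1$. There are three further losses.

1. Each of the $\nu$ cuts either has no effect on the weight or replaces a ring transition probability by $\eta\zeta\ge e^{-\omega}$.
2. The sequence $q^*$ gives at most $\nu+1$ segments. The entry and exit factors of each have product at least $e^{-\omega}$. The initial probability of $q^*$ and its transitions between groups are dropped, and these are at most one.
3. The construction is at most $2^\nu$-to-one, and $2^\nu\le e^{\nu\omega}$. Indeed, the frames that the new paths spend in $B$ determine all $t_j$ and $q^*$. Each $q^j$ is then determined, except for whether a segment ran across its cut.

Evaluate $\tilde q^j$ under $y^j$ and sum over all $(q^*,q^1,\dots,q^{I-1})$. Since $3\nu+1\le3\Delta K/\ell+4$,

$$\prod_{j=1}^IZ(y^j;O)\ge Z_B(x;O)^{I-1}\,\frac{P(O\mid\lambda^*)}{P_0(O)}\,\exp\left\{-\left(\frac{3\Delta K}\ell+4\right)\omega-\sum_{k=1}^K\bigl(p\alpha+\delta\Lambda(o_k)\bigr)\right\}.$$

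Take logarithms, sum over the utterances, and divide by $F$. Using $m\le F/\ell$, we obtain

$$\sum_{j=1}^I\Phi(y^j)\ge(I-1)\Phi_B(x)+g_N^*-\frac{7\Delta\omega}\ell-p\alpha-\delta\Lambda .$$

Each of the three subtracted terms is at most $\epsilon/8$. Now let $y^j$ minimize $\Phi$ over $U_j$. Some term on the left is at least the average, and the corresponding $U_j$ is the required set. ∎

### D. Completion of the Proof

Let $x\in\Omega$ and write $\Phi=\Phi(x)$. By (11),

$$0\le\Phi<\frac S{S+N}g_N^*-\frac{6\epsilon}7 . \tag{16}$$

Choose $B$ by Lemma 1. Since $\Phi+\epsilon/28\le G$, (11) gives $\Phi(y)\ge\Phi-G\ell/S$ on the whole slice. This is (E2).

Let $y$ lie in the set given by Lemma 2. Combining the two lemmas with $(I-1)\ell\le N$ and (16), we get

$$\begin{aligned}
\Phi(y)-\Phi&\ge\frac1I\left[g_N^*-\frac{3\epsilon}8-\Phi-\frac NS\left(\Phi+\frac\epsilon{28}\right)\right]\\
&\ge\frac{S+N}{SI}\left(\frac{6\epsilon}7-\frac{3\epsilon}8\right)\ \ge\ \frac{\epsilon(S+N)}{3SI}.
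\end{aligned}$$

Since $I\le(N+\ell)/\ell$, this is at least $\Gamma$, which proves (E1). ∎

## APPENDIX IV
## PROOF OF THEOREM 5

*The sources.* Put $r=\lfloor1/(8\epsilon)\rfloor$ and $R=2\log(40r)$. For a large integer $k$, put $h=24Ak$ and $K=rh$. By the Gilbert–Varshamov bound, there are $\gamma=\gamma(A)>0$ and, for all large $k$, a linear code $\mathcal C\subset\mathbb F_2^h$ of dimension $k$ whose dual has minimum distance at least $\gamma h$.

Choose a secret $s=(s_0,s_1,\dots,s_h)$ with independent components. Here $s_0$ is uniform in $\mathbb F_2^h$, and each other $s_j$ is uniform among the vectors of $\mathbb F_2^r$ with last coordinate one. The source $P_s$ draws $w=(w_1,\dots,w_h)\in(\mathbb F_2^r)^h$ uniformly subject to

$$(s_1\cdot w_1,\dots,s_h\cdot w_h)\in s_0+\mathcal C . \tag{17}$$

It emits each bit $b$ as a Gaussian frame with mean $(-1)^b$ and variance $1/R$.

To realize $P_s$ as an HMM, use $K$ consecutive layers of four states for each element of $s_0+\mathcal C$. A state records the current bit and the partial parity of the current $w_j$. The initial distribution chooses the element and the first bit. The last bit of each $w_j$ is forced, and the other bits are uniform. States in a final layer have self-loops. This gives $\Delta=7$ and $N=4K2^k$, which is at most $4^k$ for large $k$. Since $r\ge1/(16\epsilon)$, we have $K\ge A\epsilon^{-1}\log N$.

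*The queries reveal little.* Let $U$ be the law of the frames when $w$ is uniform on $\mathbb F_2^K$. For a query $\psi$, let $\hat\psi$ denote the Fourier coefficients of $w\mapsto\mathbb E[\psi\mid w]$. Expanding the constraint (17) in characters gives

$$|\mathbb E_{P_s}\psi-\mathbb E_U\psi|\le\sum_{a\in\mathcal C^\perp\setminus\{0\}}|\hat\psi(a_1s_1,\dots,a_hs_h)| .$$

For fixed $a$, the argument of $\hat\psi$ is uniform on at least $2^{(r-1)\gamma h}$ values. By Parseval's identity and the Cauchy–Schwarz inequality, the mean of the right side over $s$ is at most $2^{h-(r-1)\gamma h/2}$. For small $\epsilon$, this is at most $2^{-\gamma K/3}$.

Let $L=2^{\gamma K/8}$, which is at least $N^{c_A/\epsilon}$ for a suitable $c_A>0$. Answer each of up to $L$ queries by its expectation under $U$. The queries and the output $\hat P$ are then independent of $s$. By Markov's inequality, all answers are valid for $P_s$ with tolerance $1/L$, except with probability at most $L^22^{-\gamma K/3}=2^{-\gamma K/12}$.

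*The output is inaccurate.* Decode the bits from the signs of the frames. Let $E_s$ be the event that their parity vector in (17) is within Hamming distance $h/20$ of $s_0+\mathcal C$. Each sign is wrong with probability at most $e^{-R/2}=1/(40r)$. The expected number of errors is at most $h/40$, so $P_s(E_s)\ge1/2$.

A Hamming ball of radius $h/20$ has at most $2^{0.29h}$ points. Because $s_0$ is uniform, any fixed utterance lies in $E_s$ with probability at most $2^{k-h+0.29h}\le2^{-0.6h}$. Hence $\hat P(E_s)\le2^{-h/2}$, except with probability at most $2^{-0.1h}$. In that case, for large $h$, the data processing inequality gives

$$\mathrm{KL}(P_s\|\hat P)\ge P_s(E_s)\log\frac1{\hat P(E_s)}-\log2\ge\left(\frac h4-1\right)\log2>\frac h8\ge\epsilon K .$$

Both exceptional probabilities tend to zero as $k$ grows. Consider the valid oracle that returns the expectation under $U$ whenever this is within the tolerance, and the exact value otherwise. Averaging over $s$ gives a source on which the algorithm fails against this oracle with probability at least $1/2$. ∎
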